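# Order of convergence of predictor-corrector interior-point algorithms for sufficient linear complementarity problems: the role of the algebraic equivalent transformation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the function used in the *algebraic equivalent transformation* (AET) of the central path affects the order of convergence of a predictor-corrector (PC) interior-point algorithm (IPA). We consider strictly feasible $P_*(\kappa)$-linear complementarity problems. An iteration consists of an affine-scaling step and one full AET corrector step, which must return to a fixed neighbourhood of its target. For problems with nonzero right-hand side and no strictly complementary solution, the answer depends on the behaviour at infinity of a scalar Newton map $\lambda$ attached to the function.

With $\varphi(t)=t^2$ in the new type of AET, as used by Darvay, Illés and Rigó, no choice of step lengths gives superlinear convergence. The same holds for every finite combination of powers. If $\lambda$ has a limit at infinity, then superlinear convergence is possible in every small neighbourhood if and only if this limit is $1$, and then Q-order $3/2$ is attained. No function admitting the usual predictor decomposition can guarantee a higher order. However, we construct a smooth function without this decomposition that gives Q-order $2$ on every strictly feasible sufficient problem. Started near the central path, the algorithm has $O\left((1+4\kappa)\sqrt n\log\frac{n\mu^0}{\epsilon}\right)$ iteration complexity, and it eventually solves only two Newton systems per iteration.

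*Keywords:* Predictor-corrector interior-point algorithm, $P_*(\kappa)$-linear complementarity problem, algebraic equivalent transformation, superlinear convergence, strict complementarity

*MSC:* 90C51, 90C33

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $z=(x,s)$ such that

$$-Mx+s=q,\qquad xs=0,\qquad x,s\ge 0. \tag{LCP}$$

Operations on vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. We write

$$\mathcal F=\{z\ge0:-Mx+s=q\},\qquad \mathcal F^+=\{z\in\mathcal F:z>0\},\qquad \mathcal F^*=\{z\in\mathcal F:xs=0\}.$$

The problem is called *degenerate* if no solution satisfies $x+s>0$.

Kojima et al. [12] extended IPAs to $P_*(\kappa)$-matrices. Väliaho [24] proved that the union of these classes is the class of sufficient matrices of Cottle et al. [1]. Miao [15] carried the PC IPA of Mizuno, Todd and Ye [17] over to this setting, with $O((1+\kappa)\sqrt n)$ iterations for each halving of the complementarity gap. Recently, Ma, Végh and Vladu [14] obtained a square-root dependence on $\kappa$, with a higher power of $n$.

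The AET technique of Darvay [2] applies a function $\bar\varphi$ to the centering equation before linearizing it. Choices in the literature include $\sqrt t$ [2], $t-\sqrt t$ [3, 5] and $\frac{\sqrt t}{2(1+\sqrt t)}$ [11]. Darvay and Takács [6] proposed a new type of AET, in which a function $\varphi$ is applied to both sides of $xs/\mu=\sqrt{xs/\mu}$. Darvay, Illés and Rigó [4] built a PC IPA on this transformation with $\varphi(t)=t^2$. Their predictor comes from a decomposition of the right-hand side of the Newton system, and they observed that this decomposition need not exist for every function. Whole classes of functions were analysed in [9, 13]. Within each of these classes, the function influences only the constants in the iteration bound.

The local convergence of IPAs has been studied separately, and there degeneracy is the main obstacle. Ye and Anstreicher [26] proved quadratic convergence of the PC IPA for nondegenerate monotone LCPs. Monteiro and Wright [18] showed that IPAs with the classical directions converge only linearly on degenerate ones. Mizuno [16] recovered superlinear convergence by estimating the optimal partition. Sturm [23] avoided this estimate and reached order $3/2$ using second-order derivatives of weighted paths. Stoer, Wechs and Mizuno [22] developed methods of arbitrarily high order. In this line of work, the methods of Potra and Stoer [20] reach Q-order $(m+1)/2$ on degenerate sufficient LCPs with one factorization and $m$ backsolves per iteration. Finite termination is also possible, for instance by the rounding procedure of Illés et al. [8].

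In this paper we connect the two topics by asking: *can the choice of the AET function change the order of convergence?* We keep the two steps of [4], an affine-scaling predictor and one full corrector. We allow any step length and any target for which the predicted point is interior and the corrected point lies in a fixed neighbourhood of the target. The transformed centering equation has the form $F(\sqrt{xs/\mu})=0$, and the deciding object is the Newton map $\lambda(t)=t-F(t)/F'(t)$. Assuming $\mathcal F^+\neq\emptyset$, we prove the following.

1. If $|\lambda(t)|\to\infty$, then convergence is at best linear on every degenerate problem with $q\ne0$. This covers the function of [4] and every admissible finite combination of powers in the new type of AET (Theorem 5.1, Corollary 5.2).
2. If $\lambda(t)\to1$, as for Darvay's square root, then Q-order $3/2$ is attained on every sufficient problem (Theorem 4.7). When $\lambda$ has a limit, no other value permits superlinear convergence in all small neighbourhoods on a degenerate problem with $q\neq 0$ (Corollary 5.3).
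3. On a positive definite problem of size three, no function admitting the decomposition of [4] exceeds order $3/2$ (Theorem 5.4).
4. A smooth function without the decomposition attains Q-order $2$ on every sufficient problem (Theorem 4.9).

To the best of our knowledge, this is the first separation of AET functions by order of convergence. Our algorithm moves along straight lines and computes neither higher derivatives nor index sets. It reaches order $2$ with two linear solves per iteration, while the highest published order we know for two solves on degenerate problems is $3/2$. On the other hand, our two systems have different matrices, whereas the backsolves in [20] share one.

Section 2 describes the two types of AET through $\lambda$ and shows that they are equivalent. Section 3 presents the algorithm, and Section 4 contains its global and local analysis. Section 5 proves the negative results. Section 6 gives concluding remarks.

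## 2. Sufficient LCPs and the AET technique

### 2.1. Sufficient matrices

For $\kappa\ge0$, the matrix $M$ is a $P_*(\kappa)$-matrix if

$$y^TMy\ \ge\ -4\kappa\sum_{i=1}^n\max\{y_i(My)_i,0\}\qquad\text{for all } y\in\mathbb R^n. \tag{1}$$

Throughout, $M$ satisfies (1), $\mathcal F^+\ne\emptyset$ and $\chi:=1+4\kappa$. For $z>0$ and $\mu>0$ we put

$$v=\sqrt{\frac{xs}{\mu}},\qquad d=\sqrt{\frac xs}.$$

The vectors $v^p,d^p,\tilde v,\tilde d$, etc. belong to the points $z^p,\tilde z$, etc. The following estimate is standard [12].

**Lemma 2.1.** *Let $z>0$, $\mu>0$, $y_s=My_x$, $a=vy_x/x$ and $b=vy_s/s$. Then $\|a-b\|\le\sqrt\chi\,\|a+b\|$. Consequently, $\max\{\|a\|,\|b\|\}\le\sqrt\chi\,\|a+b\|$.*

*Proof.* We have $ab=y_xy_s/\mu$ and $4a_ib_i\le(a_i+b_i)^2$. Hence (1) gives $\|a-b\|^2=\|a+b\|^2-4a^Tb\le\chi\|a+b\|^2$. ∎

In particular, all Newton systems below have unique solutions.

### 2.2. Central path of sufficient LCPs

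We use the following facts from [1] and [12, Chapter 4]. The set $\mathcal F^*$ is nonempty, convex and compact. For every $w>0$ there is exactly one $z(w)\in\mathcal F^+$ with $xs=w$, and it depends smoothly on $w$. The points $z(\mu e)$ form the central path. For $\tau>0$ and $\beta\ge1$ we consider the neighbourhoods

$$\mathcal N(\tau,\mu)=\{z\in\mathcal F^+:\|v-e\|\le\tau\},\qquad \mathcal B(\beta,\mu)=\{z\in\mathcal F^+:\beta^{-1}e\le v\le\beta e\}.$$

Let $B$ be the set of indices $i$ with $x_i>0$ in some solution, and let $N$ be the set of those with $s_i>0$ in some solution. These sets are disjoint because $\mathcal F^*$ is convex. Let $T$ contain the remaining indices. The problem is degenerate exactly when $T\ne\emptyset$. We define $\pi\in\mathbb R^n$ by

$$\pi_i=0\ \ (i\in B),\qquad \pi_i=1\ \ (i\in N),\qquad \pi_i=\tfrac12\ \ (i\in T).$$

**Lemma 2.2.** *Let $z,\tilde z\in\mathcal F^+$, let $v,\tilde v$ be computed with the same $\mu$, and let $h=\log(\tilde d/d)$. Then*

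$$2\sum_{i=1}^n v_i\tilde v_i(\cosh h_i-1)\le\chi\|v-\tilde v\|^2 .$$

*Proof.* Since $x=\sqrt\mu\,vd$ and $s=\sqrt\mu\,v/d$, we have

$$\frac{(x_i-\tilde x_i)(s_i-\tilde s_i)}{\mu}=(v_i-\tilde v_i)^2-2v_i\tilde v_i(\cosh h_i-1)\le(v_i-\tilde v_i)^2 .$$

By (1), the sum of the left-hand sides is at least $-4\kappa\|v-\tilde v\|^2$, which proves the lemma. ∎

### 2.3. The two types of AET

The classical AET replaces $xs=\mu e$ by $\bar\varphi(v^2)=\bar\varphi(e)$. The new type replaces it by $\varphi(v^2)=\varphi(v)$. Both equations read $F(v)=0$, where

$$F(t)=\bar\varphi(t^2)-\bar\varphi(1)\qquad\text{or}\qquad F(t)=\varphi(t^2)-\varphi(t). \tag{2}$$

**Definition 2.1.** Let $0\le\xi<1$. A continuously differentiable function $F:(\xi,\infty)\to\mathbb R$ is *admissible* if $F(1)=0$, $F'>0$, and $F$ is twice continuously differentiable near $1$.

The inequality $F'>0$ is condition (10) of [4]. That paper asks which functions $\bar\varphi$ come from a function $\varphi$. The usual iteration method for linear functional equations shows that every admissible one does. Thus our results apply to both types of AET.

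**Proposition 2.3.** *Let $F$ be admissible. Then*

$$\varphi(t)=\sum_{j=1}^\infty F\big(t^{2^{-j}}\big)$$

*is continuously differentiable on $(\xi^2,\infty)$ and satisfies $\varphi(t^2)-\varphi(t)=F(t)$ for $t>\xi$. Up to an additive constant, it is the only continuous solution.*

*Proof.* On compact subsets of $(\xi^2,\infty)$, the $j$-th term and its derivative are $O(2^{-j})$ uniformly. So the series is continuously differentiable, and the equation follows by shifting the index. The difference $\psi$ of two continuous solutions satisfies $\psi(t)=\psi(t^{2^{-j}})\to\psi(1)$. ∎

The case $\xi=0$ is included. The obstruction given for this case in [4, Subsection 2.3] applies only if $\varphi$ must have a finite limit at $0$. For example, Darvay's square root, $F(t)=t-1$, is produced in the new type of AET by

$$\varphi(t)=(t^{1/2}-1)+(t^{1/4}-1)+(t^{1/8}-1)+\cdots. \tag{3}$$

### 2.4. Search directions

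For an admissible $F$ we introduce the *Newton map*

$$\lambda(t)=t-\frac{F(t)}{F'(t)},\qquad t>\xi .$$

By Taylor's theorem, we can fix $K\ge2$ such that $1-1/K>\xi$ and

$$|\lambda(t)-1|\le K(t-1)^2\qquad\text{for }|t-1|\le1/K. \tag{4}$$

Linearizing $F(v)=0$ at a point of $\mathcal F^+$ with $v>\xi e$ gives the Newton system

$$-M\Delta x+\Delta s=0,\qquad s\Delta x+x\Delta s=a_\varphi:=2xs\left(\frac{\lambda(v)}{v}-e\right). \tag{5}$$

Hence a full *corrector step* from $z^p$ with target $\mu$ leads to the point $z^c$ determined by

$$-Mx^c+s^c=q,\qquad \frac{x^c}{x^p}+\frac{s^c}{s^p}=\frac{2\lambda(v^p)}{v^p},\qquad v^p=\sqrt{\frac{x^ps^p}{\mu}}. \tag{6}$$

For $\lambda\equiv1$, the point $z^c$ depends on $z^p$ only through $d^p$. The same system occurs in Permenter's log-domain method [19].

In [3, 4] the predictor is obtained from a decomposition

$$a_\varphi=f(x,s,\mu)+g(x,s),\qquad f(x,s,0)=0, \tag{7}$$

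where we understand $f$ to be continuous at $\mu=0$. Letting $\mu\to0$ in (5) settles when it exists.

**Proposition 2.4.** *The decomposition (7) exists if and only if $\gamma:=\lim_{t\to\infty}2\,(1-\lambda(t)/t)$ exists and is finite. In that case $g(x,s)=-\gamma\,xs$.*

Table 1 lists some examples. We write $\lambda(\infty)$ for the limit of $\lambda$ at infinity.

| function | $F(t)$ | $\lambda(t)$ | $\gamma$ | $\lambda(\infty)$ |
|---|---|---|---|---|
| $\bar\varphi(t)=t$ | $t^2-1$ | $\frac{t^2+1}{2t}$ | $1$ | $+\infty$ |
| $\bar\varphi(t)=\sqrt t$ | $t-1$ | $1$ | $2$ | $1$ |
| $\bar\varphi(t)=\frac{\sqrt t}{2(1+\sqrt t)}$ | $\frac{t-1}{4(t+1)}$ | $t-\frac{t^2-1}{2}$ | none | $-\infty$ |
| $\varphi(t)=\sqrt t$ | $t-\sqrt t$ | $\frac{t}{2\sqrt t-1}$ | $2$ | $+\infty$ |
| $\varphi(t)=t$, or $\bar\varphi(t)=t-\sqrt t$ | $t^2-t$ | $\frac{t^2}{2t-1}$ | $1$ | $+\infty$ |
| $\varphi(t)=t^2$ | $t^4-t^2$ | $\frac{3t^3-t}{4t^2-2}$ | $\frac12$ | $+\infty$ |

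Table 1: Newton maps of some transformations.

By Proposition 2.4, every predictor obtained from (7) is a multiple of the affine-scaling direction

$$-M\Delta x+\Delta s=0,\qquad s\Delta x+x\Delta s=-xs. \tag{8}$$

We therefore use (8) for all functions. With $u:=-\Delta x/x$, the *predictor step* of length $\alpha$ is

$$x^p=x\,(e-\alpha u),\qquad s^p=s\,\big(e-\alpha(e-u)\big). \tag{9}$$

## 3. A PC IPA with fast and safe steps

Our algorithm first tries a long predictor step and falls back on a short one if the corrector does not return to the neighbourhood. This organization into fast and safe steps follows Wright [25]. We fix

$$0<\tau\le\bar\tau:=\frac1{100\max\{K,\chi\}},\qquad \theta=\sqrt{\frac{\tau}{\chi n}}. \tag{10}$$

For $\mu\le10^{-5}$ we have $\sqrt\mu\log(1/\mu)<1/16$. Let $\sigma(\mu)$ be the number of the form $16^{-m}$, with integer $m\ge1$, that satisfies

$$\sqrt\mu\,\log\frac1\mu\ \le\ \sigma(\mu)\ <\ 16\sqrt\mu\,\log\frac1\mu. \tag{11}$$

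**Algorithm 3.1: PC IPA for sufficient LCPs**

*Let $F$ be admissible, $r\in\{1,2\}$, $\epsilon>0$ and $z^0\in\mathcal N(\tau,\mu^0)$. Put $k:=0$. While $(x^k)^Ts^k>\epsilon$, do the following.*

1. *(predictor direction)* Solve (8) at $z^k$.
2. *(fast step)* If $\mu^k\le10^{-5}$, put $\sigma:=\sigma(\mu^k)$ and $\mu^+:=\sigma^r\mu^k$, and compute $z^p$ from (9) with $\alpha=1-\sigma$. If $z^p>0$ and $v^p>\xi e$, compute $z^c$ from (6) with target $\mu^+$. If $z^c\in\mathcal N(\tau,\mu^+)$, accept the step and go to 4.
3. *(safe step)* Put $\mu^+:=(1-\theta)\mu^k$. Compute $z^p$ from (9) with $\alpha=\theta$, and $z^c$ from (6) with target $\mu^+$.
4. *(update)* Put $z^{k+1}:=z^c$, $\mu^{k+1}:=\mu^+$ and $k:=k+1$.

An iteration solves at most three Newton systems, and only two if the fast step is accepted. Note that the predicted point of a fast step may be far from the central path.

We use $r=1$ when $\lambda(\infty)=1$. The value $r=2$ is meant for the following function. For integers $j\ge1$, let $W_j=[0.9\cdot2^j,\,1.1\cdot2^j]$. These intervals are pairwise disjoint and lie to the right of $3/2$. By a partition of unity, there is a $C^\infty$ function $\lambda_*$ on $(0,\infty)$ such that $\lambda_*=1$ on $(0,3/2]$, $\lambda_*(t)<t$ for $t>1$, and

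$$\lambda_*(t)=\begin{cases}\frac12(1+4^{-j})\,t,& t\in W_j,\ j\text{ even},\\[2pt] 2^{-j}\,t,& t\in W_j,\ j\text{ odd}.\end{cases} \tag{12}$$

Define

$$F_*(t)=t-1\quad(0<t\le\tfrac32),\qquad F_*(t)=\frac12\exp\int_{3/2}^t\frac{dy}{y-\lambda_*(y)}\quad(t>\tfrac32). \tag{13}$$

The second formula also gives $t-1$ on $(1,3/2]$. Hence $F_*$ is $C^\infty$ and admissible, with $\xi=0$, $K=2$ and Newton map $\lambda_*$. At even powers of two, $\lambda_*$ agrees with the Newton map for $\bar\varphi(t)=t$. At odd powers of two, it agrees with the one for $\bar\varphi(t)=\sqrt t$. Since $\lambda_*(t)/t$ has the cluster values $0$ and $1/2$, the decomposition (7) does not exist for $F_*$.

## 4. Analysis of the PC IPA

### 4.1. The corrector step

The next lemma does not require $z^p$ to be well centered. It suffices that $\lambda(v^p)$ is close to $e$ and that the ratios $d^p$ are close to those of some well centered point.

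**Lemma 4.1.** *Let $\tilde z\in\mathcal N(2\tau,\mu)$, and let $z^p\in\mathcal F^+$ satisfy $v^p>\xi e$. Put $h=\log(\tilde d/d^p)$. If*

$$\|\lambda(v^p)-e\|\le\frac{\tau}{10}\qquad\text{and}\qquad\|h\|\le\tau,$$

*then the point $z^c$ given by (6) belongs to $\mathcal N(\tau/2,\mu)$.*

*Proof.* Write $\lambda=\lambda(v^p)$. By (6), there is a vector $y$ such that

$$\frac{v^px^c}{x^p}=\lambda+y,\qquad \frac{v^ps^c}{s^p}=\lambda-y .$$

Moreover, $v^p\tilde x/x^p=\tilde v\exp(h)$ and $v^p\tilde s/s^p=\tilde v\exp(-h)$. Applying Lemma 2.1 at $z^p$ to $z^c-\tilde z$, we get

$$\|y-\tilde v\sinh h\|\le\sqrt\chi\,\|\lambda-\tilde v\cosh h\| .$$

Since $\tau\le1/100$, we have $\|\tilde v\sinh h\|\le1.1\tau$ and

$$\|\lambda-\tilde v\cosh h\|\le\|\lambda-e\|+\|e-\tilde v\|+\|\tilde v(\cosh h-e)\|\le2.2\tau .$$

Thus $\|y\|\le4\sqrt\chi\,\tau$, and (10) gives $\|y\|^2\le0.16\tau$. In particular, $|y_i|\le0.04$ and $\lambda_i\ge0.99$, so $z^c>0$. Finally, $(v^c)^2=\lambda^2-y^2$ implies

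$$0\le\lambda_i-v_i^c=\frac{y_i^2}{\lambda_i+v_i^c}\le y_i^2 .$$

Therefore $\|v^c-e\|\le0.1\tau+0.16\tau\le\tau/2$. ∎

### 4.2. The safe step and the complexity bound

**Lemma 4.2.** *If $z\in\mathcal N(\tau,\mu)$, then the safe step is well defined and $z^c\in\mathcal N(\tau/2,(1-\theta)\mu)$.*

*Proof.* Let $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$, so that $d_x+d_s=-v$. By Lemma 2.1,

$$\|d_xd_s\|\le\tfrac14\big(\|d_x+d_s\|^2+\|d_x-d_s\|^2\big)\le\tfrac\chi2\|v\|^2\le0.52\,\chi n .$$

For $0\le\alpha\le\theta\le1/10$, the point (9) satisfies

$$\frac{x^ps^p}{(1-\alpha)\mu}=v^2+\frac{\alpha^2}{1-\alpha}\,d_xd_s,$$

and the last term has norm at most $0.58\tau$. The products therefore stay positive along the step, so $z^p>0$. At $\alpha=\theta$ we obtain $\|v^p-v\|\le0.58\tau/0.99\le\tau$, and hence $\|v^p-e\|\le2\tau$. By (4) and (10), we have $v^p>\xi e$ and $\|\lambda(v^p)-e\|\le4K\tau^2\le\tau/10$. Lemma 4.1 with $\tilde z=z^p$ completes the proof. ∎

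**Theorem 4.3.** *For every admissible $F$ and $r\in\{1,2\}$, Algorithm 3.1 is well defined and keeps $z^k\in\mathcal N(\tau,\mu^k)$. For $\tau=\bar\tau$ and $\epsilon<2n\mu^0$, it stops after at most*

$$\left\lceil10\sqrt K\,(1+4\kappa)\sqrt n\,\log\frac{2n\mu^0}{\epsilon}\right\rceil$$

*iterations.*

*Proof.* The first statement follows from Lemma 4.2 and the acceptance test. Each iteration multiplies $\mu$ by at most $1-\theta$, and $(x^k)^Ts^k\le2n\mu^k$. For $\tau=\bar\tau$ we have $1/\theta\le10\sqrt K\chi\sqrt n$. ∎

### 4.3. Technical lemmas

From now on we omit the stopping test, so $\mu^k\to0$. The symbols $O,\Omega,\Theta,o$ refer to $\mu\to0$. Their constants may depend on the problem, on $F$ and on the neighbourhood parameters, but not on the point in the neighbourhood. We say that the *Q-order* is $p$ if $\log\mu^{k+1}/\log\mu^k\to p$. As $(x^k)^Ts^k=\Theta(\mu^k)$, this is also the Q-order of the complementarity gap.

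The next two lemmas are known in substance [8, 18, 21, 23]. We include short proofs of the uniform versions that we need. They use Hoffman's bound [7]: the distance from a point to a nonempty polyhedron is at most a constant times the violation of the defining constraints.

**Lemma 4.4.** *For $z\in\mathcal B(\beta,\mu)$ we have*

$$x_i=\Theta(\mu^{\pi_i}),\qquad s_i=\Theta(\mu^{1-\pi_i}),\qquad u=\pi+O(\sqrt\mu).$$

*Proof.* Let $I=\{i:x_i\le s_i\}$. The components of $x_I$ and $s_{I^c}$ are at most $\beta\sqrt\mu$. Consider the polyhedron

$$\{z'\in\mathcal F:x'_I=0,\ s'_{I^c}=0\}\subseteq\mathcal F^* .$$

If it were empty, the linear function $\sum_{i\in I}x'_i+\sum_{i\notin I}s'_i$ would have a positive minimum on $\mathcal F$. There are finitely many sets $I$, so this is impossible for small $\mu$. Hoffman's bound now gives $z^*\in\mathcal F^*$ with $\|z-z^*\|=O(\sqrt\mu)$. Thus $z=O(1)$ and $x_T,s_T=O(\sqrt\mu)$.

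For any $z'\in\mathcal F^*$ we have

$$(x_i-x_i')(s_i-s_i')=x_is_i-x_is_i'-x_i's_i\le x_is_i .$$

Hence (1) yields $x^Ts'+s^Tx'\le\chi\,x^Ts=O(\mu)$. Choosing a fixed solution with $x'_B>0$ and $s'_N>0$, we get $s_B,x_N=O(\mu)$. Since $x_is_i=\Theta(\mu)$, the first two statements follow.

The polyhedron $\{z'\in\mathcal F:x'_N=0,\ s'_B=0\}$ contains $\mathcal F^*$. By Hoffman's bound, it contains a point $\hat z$ with $\|z-\hat z\|=O(\mu)$. Put

$$(y_x,y_s)=\tfrac12(z^*+\hat z)-z,$$

so that $y_s=My_x$. The component $(y_x)_i$ is $O(\sqrt\mu)$ on $B$, equals $-x_i$ on $N$, and is $-x_i/2+O(\mu)$ on $T$. The corresponding statements hold for $y_s$, with $B$ and $N$ interchanged. Therefore

$$\frac{y_x}{x}=-\pi+O(\sqrt\mu),\qquad \frac{y_s}{s}=-(e-\pi)+O(\sqrt\mu).$$

By (8), $(\Delta x-y_x)/x+(\Delta s-y_s)/s=O(\sqrt\mu)$. Lemma 2.1 and $v=\Theta(1)$ give $(\Delta x-y_x)/x=O(\sqrt\mu)$, which proves the last statement. ∎

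**Lemma 4.5.** *Let $z\in\mathcal B(\beta,\mu)$, $0<\rho\le1$ and $\tilde z=z(\rho\,xs)$. Then, uniformly in $\rho$,*

$$\tilde x_i=\rho^{\pi_i}x_i\,(1+O(\sqrt\mu)),\qquad \tilde s_i=\rho^{1-\pi_i}s_i\,(1+O(\sqrt\mu)).$$

*Proof.* The point $z(t\,xs)$ lies in $\mathcal B(\beta,t\mu)$. By (8), its derivative with respect to $t$ is $-1/t$ times its affine-scaling direction. Lemma 4.4 gives

$$\frac{d}{dt}\log x_i(t\,xs)=\frac{\pi_i+O(\sqrt{t\mu})}{t}.$$

We integrate over $[\rho,1]$ and use $\int_0^1t^{-1/2}dt=2$. The formula for $\tilde s$ follows from $\tilde x\tilde s=\rho\,xs$. ∎

### 4.4. The fast step

Write $\ell=\log(1/\mu)$ and $\sigma=\sigma(\mu)$. By (11),

$$\sqrt\mu\le\sigma/\ell\qquad\text{and}\qquad \sqrt\sigma\,\ell\to0. \tag{14}$$

**Lemma 4.6.** *Let $z\in\mathcal N(\tau,\mu)$ and $\alpha=1-\sigma$. Then*

$$\begin{aligned}
x_i^p&=x_i\,(1+O(\sqrt\mu)), & s_i^p&=\sigma s_i\,(1+O(1/\ell)) && (i\in B),\\
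x_i^p&=\sigma x_i\,(1+O(1/\ell)), & s_i^p&=s_i\,(1+O(\sqrt\mu)) && (i\in N),\\
x_i^p&=\tfrac12x_i\,(1+O(\sigma)), & s_i^p&=\tfrac12s_i\,(1+O(\sigma)) && (i\in T).
\end{aligned}$$

*In particular, $z^p\in\mathcal F^+$ for small $\mu$.*

*Proof.* Substitute $u=\pi+O(\sqrt\mu)$ in (9) and use (14). For example, if $i\in B$, then $s_i^p/s_i=\sigma+\alpha u_i=\sigma+O(\sigma/\ell)$. ∎

Thus the predictor reduces the products on $B\cup N$ by about the factor $\sigma$, but those on $T$ only to about a quarter. On $T$, the corrector therefore evaluates $\lambda$ at arguments tending to infinity.

**Theorem 4.7.** *Let $F$ be admissible with $\lambda(\infty)=1$, and let $r=1$. On every $P_*(\kappa)$-LCP with $\mathcal F^+\neq\emptyset$, Algorithm 3.1 accepts the fast step in all but finitely many iterations, and*

$$\mu^{k+1}=\Theta\Big((\mu^k)^{3/2}\log\frac1{\mu^k}\Big).$$

*Hence the Q-order is $3/2$.*

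*Proof.* Let $z\in\mathcal N(\tau,\mu)$ with $\mu$ small, and let $\mu^+=\sigma\mu$. The point $\tilde z=z(\sigma\,xs)$ belongs to $\mathcal N(\tau,\mu^+)$. Comparing Lemmas 4.5 and 4.6, we see that $\tilde d_i/d^p_i=1+O(1/\ell)$ for every $i$. So $\|\log(\tilde d/d^p)\|=o(1)$.

By Lemma 4.6, $v_i^p=v_i+O(1/\ell)$ on $B\cup N$, and $v_i^p=\Theta(\sigma^{-1/2})$ on $T$. In particular, $v^p>\xi e$. Using (4) on $B\cup N$ and $\lambda(\infty)=1$ on $T$, we obtain

$$\|\lambda(v^p)-e\|\le K\tau^2+o(1)\le\frac\tau{100}+o(1).$$

For small $\mu$, Lemma 4.1 shows that the step is accepted. The rate follows from (11). ∎

We now turn to $F_*$. Here the corrector makes further progress on $B\cup N$ as well.

**Lemma 4.8.** *Let $F=F_*$, $r=2$ and $z\in\mathcal N(\tau,\mu)$. For small $\mu$, the fast step produces $z^c\in\mathcal F^+$. The vector $v^c=\sqrt{x^cs^c/(\sigma^2\mu)}$ satisfies $\|v^c-v\|=O(1/\ell)$.*

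*Proof.* Let $\sigma=16^{-m}$ and $\mu^+=\sigma^2\mu$. By Lemma 4.6,

$$v_i^p=\sigma^{-1/2}v_i\,(1+o(1))\quad(i\in B\cup N),\qquad v_i^p=\frac{v_i}{2\sigma}\,(1+o(1))\quad(i\in T). \tag{15}$$

We have $\sigma^{-1/2}=2^{2m}$, $1/(2\sigma)=2^{4m-1}$ and $|v_i-1|\le0.01$. So, for small $\mu$, the value $v_i^p$ lies in $W_{2m}$ in the first case and in $W_{4m-1}$ in the second. By (6) and (12),

$$\frac{x_i^c}{x_i^p}+\frac{s_i^c}{s_i^p}=\begin{cases}1+\sigma,&i\in B\cup N,\\ 4\sigma,&i\in T.\end{cases} \tag{16}$$

We compare $z^c$ with $\tilde z=z(\sigma^2xs)$. Lemmas 4.5 and 4.6, together with (14), give

$$\left(\frac{\tilde x_i}{x_i^p},\frac{\tilde s_i}{s_i^p}\right)=\begin{cases}(1,\sigma)+O(\sigma/\ell),&i\in B,\\ (\sigma,1)+O(\sigma/\ell),&i\in N,\\ (2\sigma,2\sigma)+O(\sigma^2),&i\in T.\end{cases} \tag{17}$$

Put

$$a=\frac{v^p(x^c-\tilde x)}{x^p},\qquad b=\frac{v^p(s^c-\tilde s)}{s^p}.$$

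By (15)–(17), $a_i+b_i$ is $O(\sqrt\sigma/\ell)$ on $B\cup N$ and $O(\sigma)$ on $T$. By (14), it follows that $\|a+b\|=O(\sqrt\sigma/\ell)$. Lemma 2.1, applied at $z^p$, gives

$$\|a\|,\ \|b\|=O(\sqrt\sigma/\ell).$$

On the other hand, (15) and (17) show that all components of $v^p\tilde x/x^p$ and $v^p\tilde s/s^p$ are positive and $\Omega(\sqrt\sigma)$. Dividing $a$ and $b$ by these vectors, we obtain

$$\frac{x^c}{\tilde x}=e+O(1/\ell),\qquad \frac{s^c}{\tilde s}=e+O(1/\ell).$$

Thus $z^c>0$ for small $\mu$. Since $\tilde x\tilde s/\mu^+=v^2$, the lemma follows. ∎

**Theorem 4.9.** *Let $F=F_*$ and $r=2$. On every $P_*(\kappa)$-LCP with $\mathcal F^+\neq\emptyset$, Algorithm 3.1 accepts the fast step in all but finitely many iterations, and*

$$\mu^{k+1}=\Theta\Big((\mu^k)^{2}\log^2\frac1{\mu^k}\Big).$$

*Hence the Q-order is $2$.*

*Proof.* Choose $C$ and $\bar\mu\le10^{-5}$ such that, for $\mu\le\bar\mu$, Lemma 4.8 holds with $\|v^c-v\|\le C/\ell$. Decrease $\bar\mu$ so that

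$$\frac{3C}{\log(1/\bar\mu)}\le\frac\tau2\qquad\text{and}\qquad\sigma(\mu)^2\mu\le\mu^{3/2}\quad\text{for }\mu\le\bar\mu .$$

If no safe step produces a value $\mu^k\le\bar\mu$, then only finitely many safe steps occur. Otherwise, let $z^k$ be the result of such a step. By Lemma 4.2, $\|v^k-e\|\le\tau/2$. Each subsequent fast step multiplies $\log(1/\mu)$ by at least $3/2$. By induction on $j$, the $j$-th subsequent fast step is accepted, because its result satisfies

$$\|v^c-e\|\le\frac\tau2+\frac{C}{\log(1/\bar\mu)}\sum_{i=0}^{j-1}\Big(\frac23\Big)^i\le\tau .$$

In both cases, all but finitely many steps are fast. The rate follows from (11). ∎

## 5. Limits on the order of convergence

The results of this section hold for every rule of choosing step lengths and targets.

**Definition 5.1.** Let $F$ be admissible. A *PC sequence* is a sequence $(z^k,\mu^k)$ with $\mu^k\to0$ and the following properties.

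i. There is a fixed $\beta$ such that $z^k\in\mathcal B(\beta,\mu^k)$ for all $k$.

ii. The point $z^{k+1}$ is obtained from $z^k$ by a predictor step (9) of any length $\alpha\ge0$, followed by a corrector step (6) with target $\mu^{k+1}$. The predicted point only has to satisfy $z^p>0$ and $v^p>\xi e$.

Algorithm 3.1 generates PC sequences. The corrected points of the theoretical algorithm in [4, Section 3] also form one, since the neighbourhood used there is contained in some $\mathcal B(\beta,\mu)$.

**Theorem 5.1.** *Let the problem be degenerate and $q\ne0$. Suppose that a PC sequence satisfies $\liminf\mu^{k+1}/\mu^k=0$. Then $\lambda$ has a finite positive cluster value at infinity. If, in addition, $z^k\in\mathcal N(\tau,\mu^k)$ for all $k$, where $\tau\le\bar\tau$, then $\lambda$ has such a cluster value in $[1-\tau,1+2\tau]$.*

*Proof.* Pass to a subsequence along which $\rho:=\mu^{k+1}/\mu^k\to0$. Write $z=z^k$, $\mu=\mu^k$ and $z^c=z^{k+1}$.

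Since $q\ne0$, every solution is nonzero, so $B\cup N\ne\emptyset$. By (9) and Lemma 4.4, the positivity of $z^p$ on $B\cup N$ forces $\alpha\le1+O(\sqrt\mu)$.

Fix $i\in T$. Both $x_i^p/x_i$ and $s_i^p/s_i$ equal $1-\alpha/2+O(\sqrt\mu)$. Hence

$$v_i^p=\Theta(\rho^{-1/2})\to\infty,\qquad d_i^p/d_i\to1 .$$

Equation (6) can be rewritten as

$$\lambda(v_i^p)=v_i^c\,\cosh\log\frac{d_i^c}{d_i^p}. \tag{18}$$

By Lemma 4.4, $d_i$ and $d_i^c$ are $\Theta(1)$. So the right-hand side of (18) is bounded and is at least $1/\beta$. This proves the first statement.

For the second statement, let $\tilde z=z(\rho\,xs)\in\mathcal N(\tau,\mu^{k+1})$. Lemma 4.5 gives $\tilde d_i/d_i\to1$, so $\tilde d_i/d_i^p\to1$. Applying Lemma 2.2 to $z^c$ and $\tilde z$, and using (10), we get

$$\cosh\log\frac{d_i^c}{\tilde d_i}-1\le\frac{2\chi\tau^2}{(1-\tau)^2}\le0.03\,\tau .$$

Now (18) yields

$$1-\tau\le\lambda(v_i^p)\le(1+\tau)(1+0.03\tau)+o(1),$$

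which completes the proof. ∎

**Corollary 5.2.** *Let the problem be degenerate and $q\ne0$. Every PC sequence satisfies $\liminf\mu^{k+1}/\mu^k>0$ in each of the following cases:*

i. *the decomposition (7) exists and $g(x,s)\ne-2xs$;*

ii. *$F(t)=\varphi(t^2)-\varphi(t)$ is admissible and $\varphi$ is a finite linear combination of real powers of $t$.*

*In particular, this holds for $\varphi(t)=t^2$.*

*Proof.* By Theorem 5.1, it suffices to show that $|\lambda(t)|\to\infty$. In case i, $\lambda(t)/t\to1-\gamma/2\ne0$.

In case ii, $F(t)=\sum_\nu b_\nu t^\nu$ is a finite sum with nonzero exponents and nonzero coefficients. Moreover,

$$\lambda(t)=\frac{\sum_\nu(\nu-1)b_\nu t^\nu}{\sum_\nu\nu b_\nu t^{\nu-1}} .$$

If the largest exponent differs from $1$, then $|\lambda(t)|=\Theta(t)$. If it equals $1$, then the largest exponent of $\varphi$ is $1/2$. The smallest positive exponent of $\varphi$ lies in $(0,1/2]$ and does not cancel in $F$. So the numerator tends to infinity in absolute value, while the denominator converges to $b_1\ne0$. ∎

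Thus the series (3) gives Q-order $3/2$, although none of its admissible partial sums permits superlinear convergence on these problems.

**Corollary 5.3.** *Let the problem be degenerate and $q\ne0$. Suppose that $F$ is admissible and that $\lambda(\infty)$ exists in $[-\infty,\infty]$. The following are equivalent:*

i. *$\lambda(\infty)=1$;*

ii. *for every $\tau\in(0,\bar\tau]$, there is a PC sequence with $z^k\in\mathcal N(\tau,\mu^k)$ and $\mu^{k+1}/\mu^k\to0$.*

*Proof.* If i holds, apply Theorem 4.7, starting on the central path. If ii holds, apply Theorem 5.1 and let $\tau\to0$. ∎

Finally, we show that order $3/2$ cannot be improved by any function admitting the decomposition. Consider

$$M=\begin{pmatrix}1&0&0\\-1&1&0\\1&0&1\end{pmatrix},\qquad q=\begin{pmatrix}0\\-1\\-1\end{pmatrix}. \tag{19}$$

The matrix is positive definite, so $\kappa=0$, and $\mathcal F^+\ne\emptyset$. The unique solution is $x=(0,1,1)^T$, $s=0$. Thus $T=\{1\}$ and $B=\{2,3\}$.

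**Theorem 5.4.** *Let $F$ be admissible, and suppose that $\lambda(t)/t$ has a finite or infinite limit as $t\to\infty$. This holds, in particular, if the decomposition (7) exists. Then every PC sequence for problem (19) satisfies*

$$\liminf_{k\to\infty}\frac{\mu^{k+1}}{(\mu^k)^{3/2}}>0 .$$

*Proof.* Write $z=z^k$, $\mu=\mu^k$ and $z^c=z^{k+1}$. Solving (8), we find

$$u_1=\frac12,\qquad u_2=\frac{s_2+x_1/2}{x_2+s_2},\qquad u_3=\frac{s_3-x_1/2}{x_3+s_3}.$$

By Lemma 4.4, for small $\mu$ we have $u_3<0<u_2<1$ and $u_2=\Theta(\sqrt\mu)$. The condition $s_3^p>0$ therefore forces $\alpha<1$. It follows that

$$\frac{s_2^p}{s_2}=1-\alpha+\alpha u_2\ge u_2,$$

and hence $x_2^ps_2^p=\Omega(\mu^{3/2})$. Moreover, $x_1^p=s_1^p\ge x_1/2$.

Suppose that $\mu^{k+1}/\mu^{3/2}\to0$ along a subsequence. Then both $v_1^p$ and $v_2^p$ tend to infinity. By (6) and Lemma 4.4,

$$\frac{2\lambda(v_1^p)}{v_1^p}=\frac{2x_1^c}{x_1^p}=O\Big(\sqrt{\mu^{k+1}/\mu}\Big)\to0,\qquad \frac{2\lambda(v_2^p)}{v_2^p}\ge\frac{x_2^c}{x_2^p}=\Omega(1).$$

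This contradicts the existence of a limit of $\lambda(t)/t$. ∎

## 6. Conclusions and further research

Every admissible AET function gives the same iteration bound in Algorithm 3.1, up to a constant factor. On degenerate sufficient LCPs, however, the function affects the order of convergence. Among PC sequences on such problems with $q\neq0$, the function $\varphi(t)=t^2$ allows only linear convergence, Darvay's square root gives Q-order $3/2$, and $F_*$ gives Q-order $2$. A function that guarantees an order above $3/2$ on all problems cannot admit the decomposition (7). The failure of this decomposition, raised as a difficulty in [4], is thus necessary for the faster rate.

The local results are asymptotic. The value of $\mu$ below which fast steps succeed depends on the problem, and we have not tested the algorithm numerically. The negative results concern one full corrector step that returns to a fixed neighbourhood of its target. It would be interesting to determine the attainable orders with several corrector steps or from infeasible starting points. We also leave open whether some AET function guarantees an order above $2$ with a single corrector step.
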